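# MULTIVARIATE ESTIMATION WITH PRESCRIBED EQUIVARIANCE: THE BEST UNIFORM BREAKDOWN POINT

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

Let $X=(x_1,\ldots,x_n)$ be a sample in $\mathbb R^p$, and let $G$ be any group of nonsingular $p\times p$ matrices. A location estimator $T$ will be called *$G$-equivariant* if

$$T(\lambda gx_1+b,\ldots,\lambda gx_n+b)=\lambda g\,T(x_1,\ldots,x_n)+b \tag{1.1}$$

for all $g\in G$, $\lambda>0$ and $b\in\mathbb R^p$. Shifts and a common change of scale are thus always included, and $G$ specifies the further transformations which $T$ has to respect. No continuity is assumed. The coordinatewise median satisfies (1.1) for diagonal matrices, and the $L_1$ estimator for orthogonal ones. The MVE and MCD estimators of Rousseeuw (1985) satisfy it for the full group $GL(p)$.

Write $\beta(m;T,X)$ for the supremum of $\|T(X')-T(X)\|$ over all $X'$ which differ from $X$ in at most $m$ points. The breakdown point $\varepsilon_n^*(T,X)$ of Donoho and Huber (1983) is the smallest $m/n$ for which this bias is infinite. It tends to 50 % for all four estimators, provided in the last two cases that $X$ is in general position (no $p+1$ points on a hyperplane).

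There is a difference, however. The bias of the two medians is at most a constant times the diameter of $X$, whereas the bound in Rousseeuw's proof for the MVE depends on the flattest simplex spanned by the data. To capture this we use the *uniform breakdown point*

$$\varepsilon_n^u(T)=\min\Big\{\frac mn;\ \sup_{X\subset B}\beta(m;T,X)=\infty\Big\}, \tag{1.2}$$

where $B$ is the closed unit ball. Under (1.1), $\varepsilon^u_n(T)>m/n$ means that $\beta(m;T,X)\le \text{const}\cdot\operatorname{diam}(X)$ for all $X$. Equivalently, the bias stays bounded at every sample when the good points are also subject to rounding errors, which were part of the original concept of Hampel (1971). In distributed learning, such a bound is known as resilience (Farhadkhani et al. 2022). Clearly $\varepsilon_n^u(T)\le\varepsilon_n^*(T,X)$ for every $X$.

**Remark 1** For $p\ge2$ and $n\ge 2p$, the MVE and the MCD based on $k=[n/2]+1$ points have $\varepsilon_n^u=1/n$. Put $k-1$ points on a hyperplane $H$ through the origin and the others off $H$, all interior to $B$ and otherwise generic. Replace one of the latter by a distant generic point $z\in H$. The $k$ points on $H$ then form the only degenerate $k$-subset, so both methods select it. They still do so when $X$ is moved slightly into general position. The MCD estimate has norm at least $\|z\|/k-1$. For the MVE center $c$, the point $c-(z-c)/p$ lies in the convex hull of the subset (John 1948), whence $\|c\|\ge(\|z\|-p)/(p+1)$.

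Our question is how much uniform breakdown point a given amount of equivariance costs. The answer is known at the two ends.

(i) Translation equivariance imposes the bound $\lceil n/2\rceil/n$, which the two medians attain (see Lopuhaä and Rousseeuw 1991).

(ii) For $GL(p)$, a sample concentrated on the vertices of a simplex limits the breakdown point to about $1/(p+1)$ (Davies and Gather 2005, section 5.1; see also Chen and Cherapanamjeri 2023). Estimators based on halfspace depth reach this value (Donoho and Gasko 1992).

Davies and Gather (2005) also give an upper bound for general groups, but they note that their argument does not cover affine equivariant location.

We shall see that for every $G$ there is an integer $h$ between $2$ and $p+1$ such that the best uniform breakdown point under (1.1) is exactly $\lceil n/h\rceil/n$, for all $n$. In the limit only unit fractions occur, so that no group has an optimum of, say, 40 %. Section 2 identifies $h$ as a Helly number and gives an optimal estimator. Section 3 determines all groups with $h=2$. In section 4 we compute $h$ for several classes, including all groups that contain the positive diagonal matrices and all groups generated by one matrix. It turns out that a single matrix can cost as much as the whole affine group.

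## 2. EQUIVARIANCE AND HELLY NUMBERS

By a *$G$-ellipsoid* we mean a set

$$E=\{t;\ d_E(t)\le1\},\qquad d_E(t)=\|\lambda g(t-b)\|, \tag{2.1}$$

with $g\in G$, $\lambda>0$ and $b\in\mathbb R^p$. Its dilate $CE:=\{t;\ d_E(t)\le C\}$ is again a $G$-ellipsoid, and so is every ball.

A family of sets is *$k$-wise intersecting* if any $k$ or fewer of its members have a common point. Consider the following property of $G$.

> $H(k)$: There is a constant $C\ge1$ such that, for every finite $k$-wise intersecting family of $G$-ellipsoids $E$, the dilates $CE$ have a common point.

By compactness, the conclusion then holds for infinite families too. The theorem of Helly (1923) says that a finite $(p+1)$-wise intersecting family of convex sets in $\mathbb R^p$ has a common point, so $H(p+1)$ always holds. Two distant balls show that $H(1)$ never does. We define $h(G)$ as the smallest $k$ for which $H(k)$ holds, so that $2\le h(G)\le p+1$.

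Let us now construct an estimator. Fix $m$ with $h(G)\,m<n$, and let $\mathcal E(X)$ be the family of all $G$-ellipsoids which cover at least $n-m$ points of $X$. Where the MVE would retain the smallest of these, we use them all. Define the outlyingness of a point $t$ as

$$R(t):=\sup_{E\in\mathcal E(X)}d_E(t). \tag{2.2}$$

Any $h(G)$ members of $\mathcal E(X)$ share a data point, so some $t$ has $R(t)\le C$. The function $R$ is convex and lower semicontinuous, with bounded level sets. Its minimizers therefore form a nonempty compact convex set, and we put

$$T(X):=\text{center of gravity of the set of minimizers of }R, \tag{2.3}$$

computed within the affine hull of that set. This $T$ is permutation invariant. It satisfies (1.1), because the maps $t\mapsto\lambda gt+b$ carry $G$-ellipsoids to $G$-ellipsoids.

The outlyingness (2.2) is modelled on that of Stahel (1981) and Donoho (1982), whose minimization was studied by Tyler (1994). For $GL(p)$, (2.3) is the center of gravity of a halfspace depth region. A related affine equivariant construction, also based on Helly's theorem, is due to Chen and Cherapanamjeri (2023).

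**Proposition 2.1** *For every group $G$ and every $n$, each $G$-equivariant estimator satisfies*

$$\varepsilon_n^u(T)\le\frac1n\Big\lceil\frac n{h(G)}\Big\rceil .$$

*Equality holds for the estimator (2.3) with $m=\lceil n/h(G)\rceil-1$.*

**Proof** Write $h=h(G)$, and consider first the estimator (2.3). If at least $n-m$ points of a sample lie in $B$, then $B$ is one of the ellipsoids in (2.2), so $\|T\|\le R(T)\le C$. Hence $\beta(m;T,X)\le2C$ for all $X\subset B$, and $\varepsilon_n^u(T)\ge\lceil n/h\rceil/n$.

For the upper bound, put $m=\lceil n/h\rceil$, and suppose that some $G$-equivariant $T$ has $M:=\sup_{X\subset B}\beta(m;T,X)<\infty$. By (1.1) we have $T(0,\ldots,0)=0$. Replacing one point at a time gives $\|T(X)\|\le nM$ for all $X\subset B$. Therefore $\|T(X)\|\le C:=1+(n+1)M$ whenever at least $n-m$ points of $X$ lie in $B$. By equivariance,

$$T(X)\in CE\quad\text{for every $G$-ellipsoid $E$ covering at least $n-m$ points of }X. \tag{2.4}$$

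Now let $k\ge h$, and let $E_1,\ldots,E_k$ be $(k-1)$-wise intersecting $G$-ellipsoids. For each $i$, choose a point $P_i$ which lies in all $E_j$ with $j\ne i$. Because $km\ge n$, we can form a sample $X$ by assigning at most $m$ observations to each $P_i$. Every $E_j$ then covers at least $n-m$ points, so $T(X)$ lies in all of $CE_1,\ldots,CE_k$.

Thus, for $k\ge h$, dilation by $C$ turns any $(k-1)$-wise intersecting family into a $k$-wise intersecting one. Start from a finite $(h-1)$-wise intersecting family and apply this for $k=h,\ldots,p+1$. By Helly's theorem, the dilates by $C^{p+2-h}$ have a common point. This proves $H(h-1)$, contrary to the definition of $h$. □

The induction in this proof is borrowed from universal algebra, where it links near-unanimity operations to the Chinese remainder theorem (Baker and Pixley 1975).

**Remark 2** Taking $n=k+1$, we find that $h(G)\le k$ if and only if some $G$-equivariant estimator for $k+1$ points uniformly withstands a single outlier. In that case, (2.3) withstands every fraction below $1/k$ at every sample size, with a bias bound which does not depend on $n$.

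**Remark 3** The upper bound does not depend on ties in the data: it remains true if the supremum in (1.2) is restricted to samples in general position. Any two such samples in $B$ are linked, through a generic third one, by $2n$ single replacements which preserve general position. Hence (2.4) still holds, with another constant, for $X$ in general position. After doubling the $E_j$, their $(k-1)$-fold intersections have interior points, so the sample in the proof can be chosen in general position.

The following rules help in calculating $h(G)$. Denote by $r(G)$ the smallest rank of a nonzero limit of matrices $\lambda g$ with $\lambda>0$ and $g\in G$.

**Proposition 2.2**

*(a) The number $h(G)$ does not depend on the inner product used in (2.1). If $G_0$ is a subgroup of $G$, then $h(G_0)\le h(G)$, with equality when the index is finite.*

*(b) If $\mathbb R^p=V_1\oplus V_2$ with nonzero $G$-invariant subspaces $V_j$, and $G_j$ is the restriction of $G$ to $V_j$, then $h(G)=\max(h(G_1),h(G_2))$.*

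*(c) Always $h(G)\le p-r(G)+2$.*

**Proof** (a) Changing the inner product alters each $d_E$ by a bounded factor, which only affects the constant in $H(k)$. Every $G_0$-ellipsoid is a $G$-ellipsoid. If $G$ is a finite union of cosets $\gamma_jG_0$, then conversely the norms $\|\gamma_jg_0\,\cdot\|$ and $\|g_0\,\cdot\|$ agree up to a bounded factor.

(b) By (a) we may take $V_1$ orthogonal to $V_2$. The projections $E^1,E^2$ of a $G$-ellipsoid $E$ are then ellipsoids for $G_1,G_2$, and

$$d_E(t_1+t_2)^2=d_{E^1}(t_1)^2+d_{E^2}(t_2)^2 .$$

So $H(k)$ for both $G_j$ gives $H(k)$ for $G$. Conversely, every $G_j$-ellipsoid is both a subset and the projection of a $G$-ellipsoid with the same center. Applying $H(k)$ to the latter ellipsoids and projecting the common point gives $H(k)$ for $G_j$.

(c) Write $r=r(G)$. The closure of $\{g/\|g\|;\ g\in G\}$ is compact and consists of matrices of rank at least $r$. Hence there is a constant $c$ such that the $r$ largest singular values of every $g\in G$ are at least $\|g\|/c$.

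Take a finite $(p-r+2)$-wise intersecting family $E_i=\{t;\ \|A_i(t-b_i)\|\le1\}$, numbered so that $\|A_1\|$ is largest. Let $L$ be the affine subspace through $b_1$ which is orthogonal to the first $r$ right singular vectors of $A_1$. Orthogonal projection on $L$ moves a point of $E_1$ by at most $c/\|A_1\|$, and so changes each $d_{E_i}$ by at most $c$. Any $p-r+1$ of the $E_i$ have a common point in $E_1$, so the sets $L\cap(1+c)E_i$ are $(p-r+1)$-wise intersecting. As $\dim L=p-r$, Helly's theorem gives them a common point. □

## 3. THE GROUPS WHICH ALLOW 50 %

We call $G$ a *block group* if there is a decomposition $\mathbb R^p=V_1\oplus\cdots\oplus V_k$, with an inner product on each $V_j$, such that every $g\in G$ maps every $V_j$ onto some $V_l$ by a multiple of an isometry. The diagonal matrices have $p$ blocks, and the orthogonal matrices have one. For any block group one can compute the $L_1$ estimator within each block. The next result says that, as far as uniform breakdown is concerned, no other kind of equivariance allows more than one third.

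**Proposition 3.1** *We have $h(G)=2$ if and only if $G$ is a block group. For any other group, all $G$-equivariant estimators satisfy $\varepsilon_n^u(T)\le\lceil n/3\rceil/n$.*

**Proof** In a block group, a subgroup of finite index leaves each $V_j$ invariant, and its restriction to $V_j$ has $r=\dim V_j$. Hence $h(G)=2$ by Proposition 2.2.

Conversely, let $h(G)=2$. Take any vectors $a,b$ and put $v=a+b$. The $G$-ellipsoids which cover at least two of the points $0,a,v$ intersect pairwise, so their $C$-dilates have a common point $a'$. Put $b'=v-a'$. Considering the ellipsoids centered at $0$ and at $v$, we obtain

$$\|ga'\|\le C\min(\|ga\|,\|gv\|),\qquad \|gb'\|\le C\min(\|gb\|,\|gv\|)\qquad\text{for all }g\in G. \tag{3.1}$$

We first construct the blocks, using the idea that a majority operation forces a distributive law (compare Jónsson 1967). Call a subspace $W$ *solid* if it contains every $x$ for which there is a $w\in W$ with $\|gx\|\le C\|gw\|$ for all $g\in G$. Intersections of solid subspaces are solid.

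For $g\in G$, let $V_\rho(g)$ be the real invariant subspace belonging to the eigenvalues of modulus $\rho$, so that $\mathbb R^p=\bigoplus_\rho V_\rho(g)$. The sum of the $V_\sigma(g)$ with $\sigma\le\rho$ is

$$V_{\le\rho}(g)=\{x;\ \limsup_{j\to\infty}\|g^jx\|^{1/j}\le\rho\},$$

which is solid. Using $g^{-1}$, we see that $V_{\ge\rho}(g)$ and $V_{>\rho}(g)$ are solid. Hence so is $V_\rho(g)$.

Let $W$ be solid, and write $v\in W$ as $a+b$ with $a\in V_{\le\rho}(g)$ and $b\in V_{>\rho}(g)$. By (3.1), we have $a'\in W\cap V_{\le\rho}(g)$ and $b'\in V_{>\rho}(g)$. The decomposition of $v$ is unique, so $a=a'\in W$. Thus $W$ is invariant under all the projections $v\mapsto a$. It is then also invariant under the map $D(g)$ which multiplies each $V_\rho(g)$ by $\rho$, since $D(g)$ is a linear combination of these projections.

In particular, $D(g)$ preserves the eigenspaces of every $D(g')$. The diagonalizable maps $D(g)$ therefore commute, and $\mathbb R^p$ is the direct sum of their joint eigenspaces $V_1,\ldots,V_k$. Because $\gamma D(g)\gamma^{-1}=D(\gamma g\gamma^{-1})$, the group $G$ permutes these spaces. Let $G_0$ be the subgroup of finite index which leaves each of them invariant.

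Fix $j$, and let $\Gamma$ consist of the restrictions of the members of $G_0$ to $V_j$, rescaled to have determinant $\pm1$. All eigenvalues of all members of $\Gamma$ have modulus one. By Proposition 2.2 we have $h(\Gamma)=2$, so (3.1) holds for $\Gamma$ on $V_j$. We shall show that $\Gamma$ is bounded.

Let $W$ be the invariant subspace of all $x\in V_j$ with bounded orbit $\Gamma x$. There is an $M$ with $\|gw\|\le M\|w\|$ for all $w\in W$ and $g\in\Gamma$. Suppose $W\neq V_j$, and take a minimal invariant subspace $V'$ which properly contains $W$.

The group induced on $V'/W$ is irreducible and has bounded traces, so it is bounded by a classical argument (see Conze and Guivarc'h 1974). Indeed, the algebra $\mathcal A$ which it spans is simple by Wedderburn's theorem. The $A\in\mathcal A$ with $\operatorname{tr}(AA')=0$ for all $A'\in\mathcal A$ form an ideal not containing the identity, which must be zero. If the group elements $g_1,\ldots,g_s$ form a basis of $\mathcal A$, the numbers $\operatorname{tr}(gg_i)$ are therefore linear coordinates of $g$, and they are bounded.

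Now fix $x\in V'\setminus W$. By the above, each $gx$ with $g\in\Gamma$ can be written as $w+y$ with $w\in W$ and $\|y\|\le M'$, where $M'$ does not depend on $g$. Apply (3.1) to $a=gx$, $b=-y$ and $v=w$. As $w$ has a bounded orbit, so does $a'$, that is, $a'\in W$. Moreover $\|g^{-1}a'\|\le C\|x\|$, so $\|a'\|\le MC\|x\|$. Finally $\|b'\|\le CM'$. Hence

$$\|gx\|\le\|a'\|+\|b'\|+\|y\|\le MC\|x\|+(C+1)M'$$

for all $g\in\Gamma$, contradicting $x\notin W$. So $\Gamma$ is bounded.

For $g\in G$, let $\tilde g$ be the linear map whose restriction to each $V_j$ is the volume preserving positive multiple of the restriction of $g$. Then $g\mapsto\tilde g$ is a homomorphism. The image of $G_0$ is bounded, hence so is the image of $G$. Averaging over its compact closure gives an inner product which all $\tilde g$ preserve, so $G$ is a block group.

The last assertion follows from Proposition 2.1. □

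## 4. SOME PARTICULAR CASES

For many groups, $h(G)$ can be found by linear algebra. To include complex data, let $K$ be $\mathbb R$ or $\mathbb C$, identify $\mathbb R^p$ with $K^q$, and suppose that $G$ consists of $K$-linear maps.

Call a nonzero $K$-linear form $f$ *attainable* if some sequence $\lambda_jg_j$ converges to a map with the same kernel as $f$. The nonzero multiples of $f$ and the forms $f\circ g$ with $g\in G$ are then attainable too. A *circuit* is a minimal linearly dependent set over $K$, such as $\{f,2f\}$. The next formula is an analogue of Boltyanski's description of the Helly number of halfspaces with prescribed normals (see Boltyanski, Martini and Soltan 1997).

**Proposition 4.1** *Let $\Phi$ be a set of attainable forms which spans the dual of $K^q$, and which is closed under nonzero multiples and under composition with members of $G$. Then $h(G)$ equals the largest size $\nu$ of a circuit in $\Phi$.*

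**Proof** We begin with $h(G)\le\nu$. Choose a basis $\varphi_1,\ldots,\varphi_q$ in $\Phi$ and use the norm $\|t\|^2=\sum|\varphi_s(t)|^2$. Every $G$-ellipsoid then has the form

$$\Big\{t;\ \sum_{s=1}^q|f_s(t)-y_s|^2\le1\Big\}$$

with linearly independent $f_s\in\Phi$ and $y_s\in K$. Given a finite $\nu$-wise intersecting family, list all pairs $(f,y)$ which occur in it. Any $\nu$ of the inequalities $|f(t)-y|\le1$ have a common solution.

Select $q$ pairs $(f_i,y_i)$ from the list for which $|\det(f_1,\ldots,f_q)|$ is largest, and solve the equations $f_i(t_0)=y_i$. For any listed pair $(f,y)$, write $f=\sum a_if_i$. By Cramer's rule, all $|a_i|\le1$. By the definition of $\nu$, at most $\nu-1$ of the $a_i$ are nonzero. Let $t$ solve the inequalities for these $f_i$ and for $f$. Then

$$|f(t_0)-y|\le|f(t)-y|+\sum|a_i|\,|y_i-f_i(t)|\le\nu .$$

So $t_0$ lies in all dilates by the factor $\nu\sqrt q$.

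For the reverse inequality, take a circuit $f_1,\ldots,f_\nu$, scaled so that $\sum f_i=0$. The hyperplanes $H_i=\{f_i=1\}$ have no common point. For each $l$, however, there is a point $P_l$ lying on all $H_i$ with $i\ne l$.

Choose $b_i\in H_i$, and matrices $A_{ij}$ of the form $\lambda g$ which converge, as $j\to\infty$, to a map with the same kernel as $f_i$. If $\delta_j>0$ tends to zero slowly enough, then

$$E_{ij}=\{t;\ \|A_{ij}(t-b_i)\|\le\delta_j\}$$

contains all $P_l$ with $l\ne i$. Together with a fixed ball containing all $P_l$, the sets $E_{1j},\ldots,E_{\nu j}$ form a $(\nu-1)$-wise intersecting family. If $H(\nu-1)$ held, there would be a bounded sequence $t_j$ with $\|A_{ij}(t_j-b_i)\|\le C\delta_j$ for all $i$. Any limit point of this sequence would lie on all $H_i$, which is impossible. □

For the group of all nonsingular $K$-linear maps, every nonzero form is attainable, so $h=q+1$. By Proposition 2.2(b), every value from $2$ to $p+1$ therefore occurs in dimension $p$.

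**Remark 4** Suppose $G$ contains the positive diagonal matrices, so that each variable may be measured in its own unit. Such groups arise with graphical models (Draisma, Kuhnt and Zwiernik 2013). Then Proposition 4.1 applies, with $\Phi$ the set of nonzero multiples of rows of members of $G$.

Here the ordinary breakdown point gives the same answer:

$$\max_T\ \min_X\ \varepsilon_n^*(T,X)=\frac1n\Big\lceil\frac n{h(G)}\Big\rceil,$$

where $T$ runs over all $G$-equivariant estimators and $X$ over all samples. To see this, form $X$ by assigning at most $\lceil n/\nu\rceil$ observations to each $P_l$. Then $T(X)$ misses some $H_i$, where $f_i$ is a multiple of row $s$ of some $g\in G$. Let $D_\mu$ multiply coordinate $s$ by $\mu$. The maps $t\mapsto b_i+g^{-1}D_\mu g(t-b_i)$ fix $H_i$ pointwise, so they alter at most $\lceil n/\nu\rceil$ observations. As $\mu\to\infty$, they carry $T(X)$ to infinity.

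**Remark 5** Two regression-like examples show how the pattern of the matrices matters. In both, each variable may be rescaled separately.

First take variables $x,y_1,\ldots,y_{p-1}$ with $p\ge3$, where any multiple of $x$ may be added to each $y_j$. If $y_j$ occurs in a circuit, it occurs in at least two members. A circuit involving two different $y_j$ thus contains four forms in three variables, and so has no other members. A circuit involving at most one $y_j$ has size at most three. As $\{y_1,\ y_1+x,\ y_2,\ y_2+x\}$ is a circuit, we get $h=4$. The limiting optimum is 25 %, whatever the dimension.

Next take variables $x_1,\ldots,x_k,y_1,\ldots,y_{k-1}$ with $k\ge2$, where only multiples of $x_j$ and $x_{j+1}$ may be added to $y_j$. The forms $x_1$, $x_k$, $y_j$ and $y_j+x_j-x_{j+1}$ make up a circuit of size $2k=p+1$. These purely local requirements already cost as much as affine equivariance.

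Recall that $G$ is *irreducible* if it leaves no proper nonzero subspace invariant. It is *strongly irreducible* if it does not permute any finite nonempty set of such subspaces. For connected groups the two notions coincide.

**Proposition 4.2** *An irreducible group $G$ has $h(G)=p+1$ if and only if it is strongly irreducible and $r(G)=1$.*

**Proof** The case $p=1$ is trivial, so let $p\ge2$. If $r(G)\ge2$, then $h(G)\le p$ by Proposition 2.2(c). If $G$ permutes a finite nonempty set of proper nonzero subspaces, the subgroup $G_0$ fixing each of them is normal, reducible and of finite index. The restriction of an irreducible representation to a normal subgroup is a direct sum of irreducible ones (Clifford 1937). These have dimension less than $p$, so again $h(G)=h(G_0)\le p$.

Now let $G$ be strongly irreducible with $r(G)=1$. Then there is an attainable real form $f$. Let $\Phi$ consist of the nonzero multiples of all $f\circ g$. Among the finite unions of subspaces which contain $\Phi$ there is a smallest one, because such unions are closed under intersection and satisfy the descending chain condition. The group permutes its maximal subspaces, and hence their annihilators. By strong irreducibility, this union is the whole dual space.

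Thus no finite union of proper subspaces contains $\Phi$. We can therefore choose $p+1$ forms in $\Phi$ successively, each outside all subspaces spanned by at most $p-1$ earlier ones. They form a circuit, and Proposition 4.1 applies. □

The table lists some consequences. In its third line, the orthogonal factor does not affect the ellipsoids for the Frobenius norm, so Proposition 2.2(b) applies to the columns. In the last two lines, the connected subgroups with factors of determinant one are irreducible. A limit of rank one is obtained by letting the factors tend to projections on the first coordinate.

| Observations | Transformations | $h(G)$ |
|---|---|---|
| vectors split in parts of sizes $p_1,\ldots,p_k$ | a nonsingular map in each part | $1+\max p_j$ |
| vectors in $\mathbb C^q$ | all nonsingular complex matrices | $q+1$ |
| real $a\times b$ matrices $Y$ | $AYO$, with $A$ nonsingular and $O$ orthogonal | $a+1$ |
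| real $a\times b$ matrices $Y$ | $A_1YA_2$, with $A_1,A_2$ nonsingular | $ab+1$ |
| real symmetric $q\times q$ matrices $Y$ | $AYA^t$, with $A$ nonsingular | $q(q+1)/2+1$ |

At the other extreme, one may ask for equivariance under just one matrix.

**Proposition 4.3** *Let $G$ be generated by one nonsingular matrix $A$, whose largest Jordan block over $\mathbb C$ has size $k$. Then $h(G)=k+1$.*

**Proof** By the real Jordan form and Proposition 2.2(b), we may assume that $A$ acts on $K^k$ as a single block with eigenvalue $\mu\in K$. Being $K$-linear, $G$ has $h(G)\le k+1$.

Identify $K^k$ with the polynomials $f$ of degree less than $k$, in such a way that $A=\mu J$ with $(Jf)(x)=f(x+1)$. Use the norm $\|f\|^2=\sum_{s=0}^{k-1}|f(s)|^2$. The factor $\mu$ then has no effect on the family of ellipsoids.

For $l=0,\ldots,k$, let $Q_l$ be the polynomial of degree less than $k$ with $Q_l(i)=i^k$ for all $i\in\{0,\ldots,k\}$ other than $l$. For a positive integer $L$, consider the $G$-ellipsoids

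$$E_i=\Big\{f;\ \sum_{s=0}^{k-1}|f(iL+s)-i^k|^2\le c^2/L^2\Big\},\qquad i=0,\ldots,k .$$

For a suitable $c$ not depending on $L$, the polynomial $Q_l(x/L)$ lies in all $E_i$ with $i\ne l$. So the family is $k$-wise intersecting.

A common point $f$ of the $CE_i$ satisfies $|f(iL)-i^k|\le Cc/L$ for all $i$. The $k$-th difference of the sequence $f(iL)$ is zero, whereas that of $i^k$ is $k!$. Therefore $k!\le2^kCc/L$, which fails for large $L$. Hence $H(k)$ does not hold. □

For instance, suppose that each observation is the coefficient vector of a polynomial growth curve of degree $p-1$. If the estimate has to commute with moving the time origin by one unit, its uniform breakdown point is at most $\lceil n/(p+1)\rceil/n$.

Finally we return to the MVE. The defect in Remark 1 can be partly repaired without giving up its breakdown point at samples in general position.

**Proposition 4.4**

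*(a) For every $G$ and $n\ge2p$, there is a permutation invariant $G$-equivariant estimator with*

$$\varepsilon^u_n(T)\ge\frac1n\Big\lceil\frac n{2h(G)-2}\Big\rceil\qquad\text{and}\qquad\varepsilon_n^*(T,X)\ge\frac{[n/2]-p+1}n$$

*at all $X$ in general position.*

*(b) If $T$ is affine equivariant and $\varepsilon_n^u(T)>m/n$ with $m\ge1$, then $\varepsilon_n^*(T,X)\le(n-pm)/n$ at some $X$ in general position.*

**Proof** (a) Put $h=h(G)$ and $m=\lceil n/(2h-2)\rceil-1$, so that $(h-1)m<n/2$ and $hm<n$. Let $S$ be a subsample of size $[n/2]+1$ which minimizes the MVE criterion. Add to $\mathcal E(X)$ all $G$-ellipsoids covering $S$. The enlarged family is still $h$-wise intersecting, because any $h-1$ of the old members share a point of $S$. Define $T_S$ by (2.2) and (2.3) for this family, and let $T$ be the average of the $T_S$ over all optimal $S$. The bound on $\varepsilon_n^u$ follows as in Proposition 2.1.

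For the second bound we follow Rousseeuw (1985, Proposition 3.1). Replace at most $[n/2]-p$ points of a sample $X$ in general position. At least $[n/2]+1$ original points remain, so the convex hull of any optimal $S$ has volume at most that of a fixed ball around $X$. This hull also contains one of the finitely many nondegenerate simplices spanned by $X$. Therefore $S$ lies in a ball $E$ which depends only on $X$, and $T\in CE$.

(b) Let $C$ be as in (2.4), and put $\eta=1/(12Cp^2)$. By Proposition 2.1 we have $pm<n$. Take $X$ in general position, with $m$ points within distance $\eta$ of each of the $p$ coordinate unit vectors $e_j$. Replace the other $n-pm$ points by $z=(L,\ldots,L)$ with $L\ge2$, obtaining $X'$. Let $s(t)$ be the sum of the coordinates $t^i$, and put

$$\ell_i(t)=t^i-\frac{L}{pL-1}\,(s(t)-1).$$

Then $\ell_i$ vanishes at $z$ and at all $e_j$ with $j\ne i$, so $|\ell_i|\le3p\eta$ at $n-m$ points of $X'$. These points are covered by an ellipsoid which is centered on $\{\ell_i=0\}$ and contained in $\{|\ell_i|\le6p\eta\}$. By (2.4), we get $|\ell_i(T(X'))|\le6Cp\eta$. Summing over $i$ yields

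$$\Big|1-\frac{s(T(X'))-1}{pL-1}\Big|\le\frac12 ,$$

so $T(X')$ is unbounded as $L\to\infty$. □

In the limit, an affine equivariant estimator with $\varepsilon^*=50$ % at all samples in general position can thus have a uniform breakdown point of $1/(2p)$, and no more.

**Remark 6** Propositions 2.1 and 3.1 hold for every group, but we do not have a closed formula for $h(G)$ which covers them all. Also, (2.3) serves here to show that the bound is attained. Its efficiency and its computation have not been investigated.
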